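\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\large A short proof of partial stabilization of nonholonomic systems\\ by sampled oscillating feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Grushkovskaya and Zuyev on stabilizing a part of the variables of a control-affine system by sampled oscillating feedback. The setting is a uniform rank condition with first-order Lie brackets, extendability of the remaining variables, and bounds on the vector fields and their Lie derivatives. Stabilization is practical in general, and exponential if the drift vanishes suitably on the target set. The proof differentiates one auxiliary variable and obtains both assertions from one scalar recursion. It needs no Chen--Fliess expansion, no Gr\"onwall inequality, and no estimate of the remaining variables. We assume explicitly two bounds that the original proof uses but the original statement omits. Examples show that the theorem is false if either of them is dropped.
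\end{abstract}

\section{Introduction}

In many control tasks for nonholonomic systems only some coordinates $y$ of the state $x=(y,z)$ have to reach a target. A wheeled vehicle, for instance, may have to arrive at a point with an arbitrary heading. Such tasks belong to the theory of partial stability~\cite{RO87}. Their analysis must allow the free coordinates $z$ to range over a noncompact set.

Sinusoidal inputs are a classical way to move along Lie brackets~\cite{MS93}. Periodically updated open-loop controls were used for exponential stabilization in~\cite{MS99}, and the sampled trigonometric feedback considered here was developed in~\cite{Z16,GZ18}. Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ20} showed that this feedback stabilizes $y$ under a rank condition on the $y$-components alone. Their proof bounds $y$ and $z$ jointly by repeated use of Gr\"onwall's inequality, and then estimates three remainders in a Chen--Fliess expansion. It treats exponential convergence and outlines a separate argument for practical convergence. The closest later work~\cite{GVZ23} carries out the same scheme in detail for the practical tracking of a curve. The recent paper~\cite{GHZ26} concerns the full state of driftless systems and takes a one-period expansion as a hypothesis.

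The contribution of this paper is a shorter proof of \cite[Theorem~1]{GZ20}, based on two observations. First, let $w$ be the value that $y$ would reach at the next sampling instant if the control vector fields were frozen at the current state and the drift were absent. The derivative of $w$ stays bounded as the sampling period tends to zero, and the Lie brackets can be read off from it by orthogonality of sines and cosines. The coefficients in this derivative are controlled by the chain rule, so the displacement of $z$ is never needed. Second, the hypotheses of the practical and the exponential assertions are two cases of one condition on the drift. A single recursion therefore proves both.

The device behind $w$ is classical. Correcting the state by a primitive of the input is Goh's transformation~\cite{Goh66}. In integral form it is the integration by parts that underlies Lie bracket averaging~\cite{KJ87,Liu97,DSEJ13}; see~\cite{Sut18} for exponential stability results in that framework. Here it is applied once, to the $y$-equation only, and no averaged system or approximation theorem is involved. That bounds on the $z$-equation should be dispensable was already noted in~\cite[Remark~1]{GVZ23}, although the proof written there uses them.

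The statement printed in~\cite{GZ20} needs a correction. Its proof uses two bounds that are missing from its list of hypotheses, and we assume them in A3(b) below. Section~2 gives the precise statement, Section~3 contains the proof, and Section~4 shows that neither bound can be omitted.

{\it Basic notations.} We write $\|\cdot\|$ for the Euclidean norm, $B_\delta(y^*)$ for the open ball of radius $\delta$ about $y^*$, and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. Further, $\mathbb R^+=[0,\infty)$, $L_f\varphi=\frac{\partial\varphi}{\partial x}f$, and $[f,g]=L_fg-L_gf$.

\section{Main Results}

\subsection{Problem statement}

Let $D_1\subseteq\mathbb R^{n_1}$ and $D_2\subseteq\mathbb R^{n_2}$ be domains. On $D=D_1\times D_2$, consider the system
\begin{equation}\label{sys}
\dot y=g_0(t,x)+\sum_{k=1}^m g_k(x)u_k,\qquad
\dot z=h_0(t,x)+\sum_{k=1}^m h_k(x)u_k,
\end{equation}
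where $x=(y,z)$, and put $f_k=(g_k,h_k)$ for $k=0,\dots,m$. Throughout, $f_1,\dots,f_m$ are of class $C^2$, $g_0$ is of class $C^1$, and $h_0$ is continuous and locally Lipschitz in $x$. The aim is to bring $y$ to a given point $y^*\in D_1$, with estimates that are uniform in the initial value of $z$. As in~\cite{GZ20}, the state is sampled at the instants $\tau_N=N\varepsilon$, $N=0,1,\dots$

\begin{definition}
A \emph{$\pi_\varepsilon$-solution} of~\eqref{sys} with a feedback $u^\varepsilon(t,x)$ is a locally absolutely continuous function $x:\mathbb R^+\to D$ that solves~\eqref{sys} with $u=u^\varepsilon(t,x(\tau_N))$ on each interval $[\tau_N,\tau_{N+1})$.
\end{definition}

\subsection{Partially stabilizing control laws}

Fix $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$ with $|S_1|+|S_2|=n_1$. The rank condition requires the matrix
\begin{equation}\label{F}
\mathcal F(x)=\Big(\big(g_i(x)\big)_{i\in S_1}\ \ \big(L_{f_i}g_j(x)-L_{f_j}g_i(x)\big)_{(i,j)\in S_2}\Big)
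\end{equation}
to be invertible on $D$. Its second group of columns consists of the $y$-components of the brackets $[f_i,f_j]$. For a gain $\gamma>0$, define
\begin{equation}\label{a}
a(x)=\big((a_i)_{i\in S_1},(a_{ij})_{(i,j)\in S_2}\big)^\top=-\gamma\mathcal F^{-1}(x)(y-y^*).
\end{equation}
Take pairwise distinct positive integers $\kappa_{ij}$, and put $\omega_{ij}=2\pi\kappa_{ij}/\varepsilon$ and $s_{ij}={\rm sign}\,a_{ij}$. In vector form, the feedback of~\cite{GZ20} is $u^\varepsilon=\bar u+\tilde u$, where
\begin{equation}\label{u}
\bar u=\sum_{i\in S_1}a_ie_i,\qquad
\tilde u=\sum_{(i,j)\in S_2}\sqrt{2\omega_{ij}|a_{ij}|}\,\big(e_i\cos\omega_{ij}t+s_{ij}e_j\sin\omega_{ij}t\big).
\end{equation}

Let $\delta>0$ satisfy $\overline{B_\delta(y^*)}\subset D_1$. Fix a compact set $K\subset D_1$ whose interior contains this closed ball, and put $\Omega=\mathbb R^+\times K\times D_2$. The indices $k,l,l'$ run over $1,\dots,m$.

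\begin{assumption}
The following conditions are used.
\begin{itemize}
\item[A1] If a solution of~\eqref{sys} with a bounded continuous control is defined on a bounded interval, and $y$ stays in a compact subset of $D_1$, then $z$ stays in a compact subset of $D_2$.
\item[A2] The matrix $\mathcal F^{-1}(x)$ exists and is bounded on $D$.
\item[A3] The following functions are bounded on $\Omega$:

(a) $g_0$, $\partial_tg_0$, $L_{f_0}g_0$, $L_{f_0}g_k$, $L_{f_k}g_0$, $L_{f_l}g_k$, and $L_{f_0}L_{f_l}g_k$;

(b) $g_k$ and $L_{f_{l'}}L_{f_l}g_k$.
\end{itemize}
The next condition is needed only for exponential convergence.
\begin{itemize}
\item[A4] There are $\alpha_0,c\ge0$ such that, on $\Omega$,
\begin{gather*}
\|g_0\|\le\alpha_0\|y-y^*\|,\qquad \|L_{f_0}g_k\|+\|L_{f_k}g_0\|\le c\|y-y^*\|,\\
\|\partial_tg_0\|+\|L_{f_0}g_0\|\le c\|y-y^*\|^2.
\end{gather*}
\end{itemize}
\end{assumption}

\begin{remark}
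Conditions A2, A3(a), A4 and our regularity requirements follow from their counterparts in~\cite{GZ20}. In particular, the exponent $\nu\ge2$ allowed there in A4 reduces to $\nu=2$ because $K$ is bounded. Condition A1 combines the condition on ${\rm dist}(z,\partial D_2)$ in~\cite{GZ20} with the exclusion of finite escape explained in Remark~1 of that paper. The inclusion $\overline{B_\delta(y^*)}\subset D_1$ is imposed at the start of its proof.

The bounds A3(b) enter that proof through the constant $M_g$ and the estimate of the remainder $r_1$, and they are assumed explicitly in~\cite{GVZ23}. The proof in~\cite{GZ20} also uses bounds on $h_0,h_k$ and Lipschitz constants of $g_k,h_k$ that are uniform in $z$. We do not assume these.
\end{remark}

\begin{theorem}[{cf.\ \cite[Theorem~1]{GZ20}}]\label{thm}
Let A1--A3 hold, let $M>0$ be an upper bound for $\|g_0\|$ on $\Omega$, and let $\rho>0$. Suppose that either
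\[
\text{\rm(i)}\ \ \gamma>M/\min\{\rho,\delta\},\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \text{A4 holds and }\gamma>\alpha_0 .
\]
Then there are $\bar\varepsilon,\lambda>0$ and $t_1\ge0$ with the following property. For every $\varepsilon\in(0,\bar\varepsilon]$ and $x^0=(y^0,z^0)\in B_\delta(y^*)\times D_2$, system~\eqref{sys} with the feedback~\eqref{a}--\eqref{u} has a unique $\pi_\varepsilon$-solution with $x(0)=x^0$, and
\begin{equation}\label{practical}
\begin{aligned}
\|y(t)-y^*\|&\le\|y^0-y^*\|e^{-\lambda t}+\rho&&\text{for }t\ge0,\\
\|y(t)-y^*\|&\le\rho&&\text{for }t\ge t_1.
\end{aligned}
\end{equation}
In case {\rm(ii)}, any $\lambda\in(0,(\gamma-\alpha_0)/2)$ may be prescribed, and also
\begin{equation}\label{exponential}
\|y(t)-y^*\|\le C'\|y^0-y^*\|^{1/2}e^{-\lambda t}\quad\text{for }t\ge0,
\end{equation}
with $C'$ independent of $x^0$ and $\varepsilon$.
\end{theorem}

Estimates~\eqref{practical} and~\eqref{exponential} give the two assertions of \cite[Theorem~1]{GZ20}, with the constant $\zeta$ of that theorem equal to~$1$.

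\section{Proof of Theorem~\ref{thm}}

We may assume that $y^*=0$, $\rho\le\delta$, and $\varepsilon\le\min\{1,1/(2\gamma)\}$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, on time, or on the state. Put $(\sigma,\beta)=(0,M)$ in case~(i) and $(\sigma,\beta)=(\alpha_0,0)$ in case~(ii). In both cases $\gamma>\sigma+\beta/\rho$ and, on $\Omega$,
\begin{equation}\label{drift}
\begin{gathered}
\|g_0\|\le\sigma\|y\|+\beta,\qquad
L_{f_0}g_k,\ L_{f_k}g_0=O\big(\sqrt{\|y\|^2+\beta}\,\big),\\
\partial_tg_0,\ L_{f_0}g_0=O(\|y\|^2+\beta).
\end{gathered}
\end{equation}
In case~(i) this follows from A3(a), since $\beta>0$. In case~(ii) it is A4.

\medskip
{\it Step 1: the solution on one period.}
Let $r=\|y^0\|\le\delta$ and $p=r+\beta$, so that $p=O(1)$. On $[0,\varepsilon]$ the coefficients $a=a(x^0)$ are constant, and $a=O(p)$ by A2. Hence
\begin{equation}\label{size}
\bar u=O(p),\qquad u,\ \tilde u=O\big(\sqrt{p/\varepsilon}\,\big).
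\end{equation}
Let $[0,T)$ be the largest subinterval of $[0,\varepsilon)$ on which the locally unique solution exists with $y$ in the interior of $K$, and let $Y=\sup_{[0,T)}\|y\|$. As the $g_k$ are bounded, integration of the $y$-equation gives
\[
Y\le r+\varepsilon(\sigma Y+\beta)+O(\sqrt{\varepsilon p}).
\]
Since $\varepsilon\sigma\le1/2$, we obtain
\begin{equation}\label{excursion}
Y\le r+O(\sqrt{\varepsilon p}).
\end{equation}
For small $\varepsilon$, this confines $y$ to a closed ball in the interior of $K$, and A1 confines $z$ to a compact subset of $D_2$. The solution therefore continues through $T$. Thus $T=\varepsilon$, and~\eqref{excursion} holds on $[0,\varepsilon]$. In particular, $\|y(t)\|^2+\beta=O(p)$ on this interval.

\medskip
{\it Step 2: the value at the end of the period.}
Define
\[
v(t)=\int_t^\varepsilon u(s)\,ds,\qquad w(t)=y(t)+\sum_kv_k(t)g_k(x(t)).
\]
Then $w(0)=y^0+\varepsilon\sum_{i\in S_1}a_ig_i(x^0)$ and $w(\varepsilon)=y(\varepsilon)$. Because $\dot v=-u$, the large terms $u_kg_k$ cancel in the derivative:
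\begin{equation}\label{w}
\dot w=g_0+\sum_kv_kL_{f_0}g_k+\sum_{k,l}u_lv_kL_{f_l}g_k .
\end{equation}
We freeze the coefficients of~\eqref{w} at $t=0$. Along the solution, \eqref{drift}, \eqref{size} and A3 give
\begin{align}
\frac{d}{dt}\,g_0&=\partial_tg_0+L_{f_0}g_0+\sum_ku_kL_{f_k}g_0=O(p/\sqrt\varepsilon),\nonumber\\
\frac{d}{dt}\,L_{f_l}g_k&=L_{f_0}L_{f_l}g_k+\sum_{l'}u_{l'}L_{f_{l'}}L_{f_l}g_k=O(1/\sqrt\varepsilon).\label{freeze}
\end{align}
So on $[0,\varepsilon]$ these functions change by $O(\sqrt\varepsilon\,p)$ and $O(\sqrt\varepsilon)$, respectively. Put $\tilde v(t)=\int_t^\varepsilon\tilde u(s)\,ds$. Since $v=O(\sqrt{\varepsilon p})$ and $v-\tilde v=O(\varepsilon p)$, we also have
\[
v_kL_{f_0}g_k=O(\sqrt\varepsilon\,p),\qquad u_lv_k=O(p),\qquad u_lv_k-\tilde u_l\tilde v_k=O(\sqrt\varepsilon\,p).
\]
Consequently,
\begin{equation}\label{frozen}
\dot w=g_0(0,x^0)+\sum_{k,l}\tilde u_l\tilde v_k\,L_{f_l}g_k(x^0)+O(\sqrt\varepsilon\,p).
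\end{equation}
By~\eqref{u}, $\tilde v$ differs by a constant vector from
\[
\sum_{(i,j)\in S_2}\sqrt{2|a_{ij}|/\omega_{ij}}\,\big(-e_i\sin\omega_{ij}t+s_{ij}e_j\cos\omega_{ij}t\big).
\]
The functions $1$, $\cos\omega_{ij}t$, $\sin\omega_{ij}t$ are mutually orthogonal on $[0,\varepsilon]$, so
\[
\int_0^\varepsilon\tilde u\,\tilde v^\top dt=\varepsilon\sum_{(i,j)\in S_2}a_{ij}\big(e_ie_j^\top-e_je_i^\top\big).
\]
Hence the sum in~\eqref{frozen} integrates to $\varepsilon\sum_{S_2}a_{ij}(L_{f_i}g_j-L_{f_j}g_i)(x^0)$. Added to $w(0)$, this gives $y^0+\varepsilon\mathcal F(x^0)a=(1-\varepsilon\gamma)y^0$. Therefore
\begin{equation}\label{step}
y(\varepsilon)=(1-\varepsilon\gamma)y^0+\varepsilon g_0(0,x^0)+O(\varepsilon^{3/2}p).
\end{equation}

\medskip
{\it Step 3: iteration.}
The feedback is $\varepsilon$-periodic and the hypotheses are uniform in $t$ and $z$. Steps~1 and~2 thus apply, with the same constants, on every sampling interval for which $r_N=\|y(\tau_N)\|\le\delta$. Choose $\eta>0$ so small that
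\[
\mu=\gamma-\sigma-\eta>0,\qquad b=(1+\eta)\beta/\mu<\rho .
\]
For small $\varepsilon$, the remainder in~\eqref{step} has norm at most $\varepsilon\eta p$. With $\|g_0\|\le\sigma\|y\|+\beta$, this yields
\begin{equation}\label{recursion}
r_{N+1}\le(1-\varepsilon\mu)r_N+\varepsilon\mu b .
\end{equation}
The right-hand side is a convex combination of $r_N$ and $b<\delta$. By induction, $r_N\le\delta$ for all $N$, the $\pi_\varepsilon$-solution exists on $\mathbb R^+$, and $r_N\le r_0e^{-\mu\tau_N}+b$.

For $t\in[\tau_N,\tau_{N+1}]$ we have $e^{-\mu\tau_N}\le e^{-\mu t}+\mu\varepsilon$. So~\eqref{excursion} gives, for small $\varepsilon$,
\[
\|y(t)\|\le r_0e^{-\mu t}+b+O(\sqrt\varepsilon)\le r_0e^{-\mu t}+\frac{b+\rho}2 .
\]
This proves~\eqref{practical} for any $\lambda\in(0,\mu]$, with $t_1=\mu^{-1}\ln\frac{2\delta}{\rho-b}$. In case~(ii) we have $\beta=b=0$, and~\eqref{excursion} gives
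\[
\|y(t)\|=O(\sqrt{r_N})=O\big(\sqrt{r_0}\,e^{-\mu t/2}\big).
\]
This proves~\eqref{exponential} for any $\lambda\in(0,\mu/2]$, and $\eta$ may be taken arbitrarily small.\qed

\section{Examples}

\subsection{The rolling disk}

The disk of~\cite[Section~4.1]{GZ20} is described by
\[
\dot y=(\cos z_1,\sin z_1)^\top u_1,\qquad \dot z_1=u_2,\qquad \dot z_2=u_1,
\]
with $D_1=D_2=\mathbb R^2$. For $S_1=\{1\}$ and $S_2=\{(1,2)\}$ the matrix $\mathcal F$ is orthogonal. There is no drift, and the $g_k$ and all their Lie derivatives have norm at most~$1$. Thus A1--A4 hold with $\alpha_0=0$. For any $\gamma,\delta>0$ and $\lambda\in(0,\gamma/2)$, estimate~\eqref{exponential} holds for all sufficiently small $\varepsilon$.

\subsection{Neither bound in A3(b) can be dropped}

Identify $D_1=\mathbb R^2$ with $\mathbb C$, let $D_2=\mathbb R$ and $y^*=0$, and consider
\[
\dot y=q(z)(u_1+\mathrm iu_2),\qquad \dot z=u_3,
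\]
where $q:\mathbb R\to\mathbb C$ is smooth and $1\le|q'|\le2$. For $S_1=\emptyset$ and $S_2=\{(3,1),(3,2)\}$, the matrix $\mathcal F$ is multiplication by $q'(z)$. Conditions A1, A2, A3(a), A4 hold, as do all the hypotheses printed in \cite[Theorem~1]{GZ20}. Condition A3(b) says that $q$ and $q''$ are bounded.

Take $\delta=2$, $\rho=1/2$ and $y^0=-1$. The conclusion of \cite[Theorem~1]{GZ20} would provide $\gamma,\varepsilon,\zeta,t_1$ such that, for every $z^0\in\mathbb R$,
\begin{equation}\label{claim}
\sup_{t\ge0}|y(t)|\le\zeta+\tfrac12,\qquad |y(t_1)|\le\tfrac12 .
\end{equation}

First let $q(z)=z$, so that $q''$ is bounded and $q$ is not. On the first period $a_{31}=\gamma$ and $a_{32}=0$. With $\omega=\omega_{31}$ and $A=\sqrt{2\omega\gamma}$, the controls are $u_1=A\sin\omega t$, $u_2=0$, $u_3=A\cos\omega t$. Direct integration gives
\[
y(\pi/\omega)=-1+(2Az^0+\pi\gamma)/\omega,
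\]
which contradicts~\eqref{claim} for large $z^0$.

Next let $q(z)=e^{\mathrm i\sinh z}/\cosh z$. This function is bounded, and
\[
q'(z)=e^{\mathrm i\sinh z}\Big(\mathrm i-\frac{\sinh z}{\cosh^2z}\Big)
\]
satisfies $1\le|q'|\le2$. By the first inequality in~\eqref{claim}, all $|u_k|$ are bounded by a constant $U$ independent of $z^0$. Then $z(t)\ge z^0-Ut_1$ on $[0,t_1]$, and for $z^0>Ut_1$ we get
\[
|y(t_1)+1|\le\frac{2Ut_1}{\cosh(z^0-Ut_1)} .
\]
The right-hand side tends to zero as $z^0\to\infty$, which contradicts the second inequality in~\eqref{claim}.

Both examples persist under the restriction $m<n_1$. It suffices to append to $y$ the states of two independent unicycles started at their targets, which gives $m=7$ and $n_1=8$.

\section{Conclusions}

Once the two bounds used in its original proof are stated, the partial stabilization theorem of~\cite{GZ20} follows from identity~\eqref{w} and recursion~\eqref{recursion}. The free variables enter only through their extendability and the uniformity of the hypotheses. Second derivatives of the control vector fields are needed only in~\eqref{freeze}, to make $L_{f_l}g_k$ nearly constant over one period. Rank conditions involving longer brackets are not treated here.

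\end{document}
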